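# A Short Proof of the Convergence Theorem for Sample Approximations of Stochastic Programming Problems with Quantile Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider minimization of the quantile of a loss function over a nonempty compact set. The loss has values in $(-\infty,+\infty]$, is jointly measurable, and is lower semicontinuous in the strategy. A theorem of Ivanov and Kibzun states that, under a regularity condition on the reliability level, the approximations built from an independent sample converge almost surely in value and their optimal strategies have only optimal limit points. We give a short proof of this theorem in full generality. It rests on one identity for the level sets of the quantile function and on the law of large numbers for frequencies, and it needs no epi- or hypoconvergence. The measurable projection theorem is used only to check measurability. We recover Ivanov's results on solvability and on convergence at all but countably many levels for a bilevel linear problem with a compact set of Leader's strategies and a loss that never equals $-\infty$. In that case the projection theorem is not needed.

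Keywords: *stochastic programming, bilevel problem, quantile criterion, sample average approximation, strong consistency*

## INTRODUCTION

The quantile criterion rates a decision by the smallest loss threshold that is respected with a prescribed probability. It can seldom be evaluated exactly, so one often replaces the distribution by a sample and solves the resulting deterministic problem. In bilevel models the justification of this step must allow for discontinuous losses, since a small change in the Leader's strategy can move the Follower to another vertex of the feasible set.

In [1], Ivanov justified the method for a bilevel linear problem with random coefficients in the Follower's objective. His argument quotes three outside results or combines with them: a general convergence theorem of Ivanov and Kibzun [2], stated as Theorem 1 in [1]; a theorem of Kibzun and Kan [3] on semicontinuity of the quantile function; and the optimality conditions of linear programming. He verifies the hypotheses of the convergence theorem for all but countably many reliability levels.

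The treatment in [2] is built on hypoconvergence of the sample probability functions. In [4], chance constrained problems are handled in a similar way, through the epigraphical law of large numbers of Artstein and Wets [5]. In [6, 7], epigraphical laws are proved for convex risk measures, a class that does not contain the quantile. In [8], a quantile objective is considered under uniqueness of the quantile and Hölder continuity of the quantile function. Such continuity can fail in the bilevel problem.

In this article we prove the convergence theorem of [1, 2] directly and under its original hypotheses. The key is identity (7), which writes a strict superlevel set of the quantile function as a union of basic open sets, each selected by the probability of a single event. The identity holds for every probability measure. We apply it to the true distribution and to the empirical one, and the comparison requires only convergence of countably many frequencies.

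The saving over the earlier route is that a few lines replace both the epigraphical law and the semicontinuity theorem of [3]. We do not construct recovery sequences, pass to the limit in integrals, or study an auxiliary problem of maximizing the probability function.

The convergence theorem is not new, and neither are several ingredients of the proof. Taking extrema over small neighborhoods goes back to Wald [9] and is familiar from proofs of epigraphical laws, for example [6]. Propositions 1 and 3 below streamline arguments of [1], and we prove them in full.

Section 1 states the problem. Section 2 contains the identity and the existence of solutions. Section 3 proves the convergence theorem and counts the exceptional levels. Section 4 shows by an example that these levels must be excluded.

## 1. STATEMENT OF THE PROBLEM

Let $\mathcal L$ be the $\sigma$-algebra of Lebesgue measurable subsets of $\mathbb R^m$, and let the random parameter have distribution $\mathbf P$ on $\mathcal L$. The strategy set $U$ and the loss $\Psi$ are subject to the first two hypotheses of [1, Theorem 1]:

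**(A1)** $U\subset\mathbb R^n$ is nonempty and compact.

**(A2)** $\Psi\colon U\times\mathbb R^m\to(-\infty,+\infty]$ is measurable with respect to the product of the Borel $\sigma$-algebra of $U$ and $\mathcal L$, and $\Psi(\cdot,x)$ is lower semicontinuous for every $x$.

Fix a reliability level $\alpha\in(0,1)$. For a probability measure $\mu$ on $\mathcal L$, define the quantile function
$$
Q_\mu(u)=\inf\{t\in\mathbb R\mid \mu\{\Psi(u,\cdot)\le t\}\ge\alpha\},
$$
where $\inf\varnothing=+\infty$. We have $Q_\mu(u)>-\infty$, because $\Psi>-\infty$ and $\alpha>0$. Distribution functions are right-continuous, so for every real $t$
$$
Q_\mu(u)\le t\iff \mu\{\Psi(u,\cdot)\le t\}\ge\alpha. \tag{1}
$$
Write $Q=Q_{\mathbf P}$. The problem is to find
$$
\psi^*=\inf_{u\in U}Q(u) \tag{2}
$$
and a strategy attaining it. The third hypothesis of [1, Theorem 1] is the following:

**(A3)** For every $\varepsilon>0$ there are $u\in U$ and $t\in\mathbb R$ with $|t-\psi^*|\le\varepsilon$ and $\mathbf P\{\Psi(u,\cdot)\le t\}>\alpha$.

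To restate it, put
$$
\psi^+=\inf\{t\in\mathbb R\mid \mathbf P\{\Psi(u,\cdot)\le t\}>\alpha\ \text{ for some }u\in U\}. \tag{3}
$$
By (1), $\psi^*\le\psi^+$. Thus (A3) says exactly that $\psi^*$ is finite and $\psi^+=\psi^*$. We call the level $\alpha$ *regular* if $\psi^+=\psi^*$, the common value $+\infty$ being allowed, and *exceptional* otherwise.

In the bilevel problem of [1], the Follower observes $u$ and $x$ and chooses a point of
$$
Y^*(u,x)=\operatorname*{Arg\,min}_{y\in Y}\,(A_2u+x)^\top y,\qquad Y=\{y\in\mathbb R^m\mid B_2y\le b_2,\ y\ge0\}.
$$
The Leader solves (2) with the optimistic loss
$$
\Psi(u,x)=c_1^\top u+\inf_{y\in Y^*(u,x)}(f+Cu)^\top y. \tag{4}
$$
Here $A_2,B_2,C$ are fixed matrices and $b_2,c_1,f$ are fixed vectors. In [1] the deterministic term $c_1^\top u$ stands outside the quantile, which gives the same objective.

## 2. PROPERTIES OF THE PROBLEM

We first check that the bilevel problem fits the general setting.

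**Proposition 1.** *Suppose that the loss* (4) *never equals $-\infty$, as is the case when $Y$ is bounded. Then it is lower semicontinuous in $(u,x)$, and so satisfies* (A2)*. For each $u$, the function $\Psi(u,\cdot)$ takes finitely many values.*

*Proof.* Let $W$ be the finite set of vertices of $Y$. If $Y^*(u,x)$ is nonempty, it is a face of $Y$, and it contains no line because $y\ge0$ on $Y$. The linear function in (4) is bounded below on this face, so it attains its minimum at some $w\in W$. Hence $\Psi(u,\cdot)$ takes at most $|W|+1$ values, and for real $t$
$$
\{\Psi\le t\}=\bigcup_{w\in W}\bigl\{(u,x)\bigm| c_1^\top u+(f+Cu)^\top w\le t,\ \ (A_2u+x)^\top(w-y)\le0\ \text{ for all }y\in Y\bigr\}. \tag{5}
$$
This is a finite union of closed subsets of $U\times\mathbb R^m$. □

Now let $U$ and $\Psi$ satisfy (A1) and (A2). Denote by $\mathcal V$ the countable base of $U$ formed by its nonempty intersections with open balls of rational center and radius. Put
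$$
\Psi_V(x)=\inf_{u\in V}\Psi(u,x),\qquad V\in\mathcal V. \tag{6}
$$

These functions are $\mathcal L$-measurable. Indeed, $\{\Psi_V<s\}$ is the projection to $\mathbb R^m$ of the measurable set $\{\Psi<s\}\cap(V\times\mathbb R^m)$. The measurable projection theorem [10, Theorem 8.3.2] states that if $(E,\mathcal E,\nu)$ is a complete $\sigma$-finite measure space and $T$ is a complete separable metric space, then every set in the product of the Borel $\sigma$-algebra of $T$ and $\mathcal E$ projects onto a member of $\mathcal E$. We apply it with $T=U$ and Lebesgue measure as $\nu$.

**Remark 1.** The bilevel loss of Proposition 1 does not need the projection theorem. By (5), the set being projected is a countable union of compact sets, and therefore so is its projection. All events below are then Borel, and $\mathbf P$ may be any Borel distribution.

**Proposition 2.** *Under* (A1) *and* (A2)*, for every probability measure $\mu$ on $\mathcal L$ and every real $t$,*
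$$
\{u\in U\mid Q_\mu(u)>t\}=\bigcup\bigl\{V\in\mathcal V\bigm| \mu\{\Psi_V\le t\}<\alpha\bigr\}. \tag{7}
$$

*Proof.* If $u\in V$, then $\{\Psi(u,\cdot)\le t\}\subset\{\Psi_V\le t\}$. By (1), the right side of (7) is contained in the left.

Conversely, let $Q_\mu(u)>t$. Choose neighborhoods $V_1\supset V_2\supset\cdots$ of $u$ in $\mathcal V$ with diameters tending to zero. By lower semicontinuity, $\Psi_{V_k}(x)$ increases to $\Psi(u,x)$ for every $x$. So the events $\{\Psi_{V_k}\le t\}$ decrease to $\{\Psi(u,\cdot)\le t\}$, whose measure is less than $\alpha$ by (1). Hence $\mu\{\Psi_{V_k}\le t\}<\alpha$ for some $k$. □

**Corollary 1.** *Under* (A1) *and* (A2)*, every function $Q_\mu$ is lower semicontinuous and attains its minimum on $U$.*

*Proof.* The sets (7) are open, and $U$ is nonempty and compact. □

## 3. SAMPLE APPROXIMATION OF THE PROBLEM

Let $X_1,X_2,\ldots$ be independent with distribution $\mathbf P$. Let $\mathbf P_N(A)$ be the fraction of $X_1,\ldots,X_N$ lying in $A$, and write $Q_N=Q_{\mathbf P_N}$. The sample problem is
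$$
\psi_N=\min_{u\in U}Q_N(u),\qquad u_N\in\operatorname*{Arg\,min}_{u\in U}Q_N(u).
$$
By Corollary 1, both this problem and problem (2) have solutions.

The last sentence of the next theorem contains [1, Theorem 1].

**Theorem 1.** *Assume* (A1) *and* (A2)*, and let $\alpha\in(0,1)$. With probability* 1,
$$
\psi^*\le\liminf_{N\to\infty}\psi_N\le\limsup_{N\to\infty}\psi_N\le\psi^+, \tag{8}
$$
*and, for any choice of the minimizers $u_N$, every limit point $\bar u$ of $\{u_N\}$ satisfies $Q(\bar u)\le\psi^+$. In particular, if $\alpha$ is regular, as it is under* (A3)*, then with probability* 1 *we have $\psi_N\to\psi^*$ and all limit points of $\{u_N\}$ solve* (2)*.*

*Proof.* For each rational $t>\psi^+$, use (3) to fix $v_t\in U$ with $\mathbf P\{\Psi(v_t,\cdot)\le t\}>\alpha$. Consider the events $\{\Psi(v_t,\cdot)\le t\}$, together with the events $\{\Psi_V\le t\}$ for all $V\in\mathcal V$ and all rational $t$. This family is countable and does not depend on the sample. By the strong law of large numbers, with probability 1 we have $\mathbf P_N(A)\to\mathbf P(A)$ for all its members $A$. Fix such an outcome.

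Let $t>\psi^+$ be rational. For large $N$ we have $\mathbf P_N\{\Psi(v_t,\cdot)\le t\}>\alpha$, so $\psi_N\le Q_N(v_t)\le t$ by (1). Therefore $\limsup_N\psi_N\le\psi^+$.

Next let $u_{N_j}\to\bar u$, and let $t<Q(\bar u)$ be rational. By (7) for $\mathbf P$, the point $\bar u$ lies in some $V\in\mathcal V$ with $\mathbf P\{\Psi_V\le t\}<\alpha$. For large $j$ we then have $u_{N_j}\in V$ and $\mathbf P_{N_j}\{\Psi_V\le t\}<\alpha$. By (7) for $\mathbf P_{N_j}$, this gives $\psi_{N_j}=Q_{N_j}(u_{N_j})>t$. Consequently,
$$
\psi^*\le Q(\bar u)\le\liminf_{j\to\infty}\psi_{N_j}\le\limsup_{N\to\infty}\psi_N\le\psi^+ .
$$
This proves the assertion about limit points. Since $U$ is compact, the convergent subsequence can be chosen so that also $\psi_{N_j}\to\liminf_N\psi_N$, which gives (8). □

It remains to count the exceptional levels. We now display the dependence of $\psi^*$ and $\psi^+$ on $\alpha$.

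**Proposition 3.** *Under* (A1) *and* (A2)*, there are at most countably many exceptional levels. If $\Psi$ takes finitely many values on $U\times\mathbb R^m$, there are only finitely many.*

*Proof.* Let $0<\alpha<\beta<1$. If $t>\psi^*(\beta)$, then by (1) some $u$ satisfies $\mathbf P\{\Psi(u,\cdot)\le t\}\ge\beta>\alpha$. Hence $\psi^+(\alpha)\le\psi^*(\beta)$.

It follows that the open intervals $(\psi^*(\alpha),\psi^+(\alpha))$ corresponding to the exceptional levels are nonempty and pairwise disjoint. Each contains a rational number, so there are at most countably many. If $\Psi$ has finite range, every quantile of $\Psi(u,\cdot)$ lies in that range. The left endpoints of the intervals are then distinct elements of a finite set. □

**Corollary 2.** *In the bilevel problem, let $U$ be nonempty and compact, and suppose that the loss* (4) *never equals $-\infty$. Then, for any distribution $\mathbf P$, the Leader's problem has a solution at every level $\alpha\in(0,1)$. For each $\alpha$ outside an at most countable set, with probability* 1 *we have $\psi_N\to\psi^*$ and all limit points of $\{u_N\}$ are optimal. The excluded set is finite if $U$ is finite. If $Y$ is nonempty and bounded, then* (A3) *holds outside the excluded set.*

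*Proof.* Apply Proposition 1, Corollary 1, Theorem 1, and Proposition 3. If $U$ is finite, then $\Psi$ has finite range by Proposition 1. If $Y$ is nonempty and bounded, then $\Psi$ is bounded, so $\psi^*$ is finite and regularity is equivalent to (A3). □

This recovers Corollary 1 and Propositions 4 and 5 of [1], together with the convergence statement deduced from them there.

## 4. A MODEL PROBLEM WITH AN EXCEPTIONAL LEVEL

We use the Follower from the example in [1, Section 2], who minimizes $(x+u)y$ over $y\in[0,1]$. Take $U=[-1,0]$, $c_1=1/2$, $f=1$, and $C=0$. Then
$$
\Psi(u,x)=\begin{cases}u/2,& x+u\ge0,\\ 1+u/2,& x+u<0.\end{cases}
$$
Let $\mathbf P$ be uniform on $[-1,1]$ and let $\alpha=1/2$. Since $\mathbf P\{x\mid x+u\ge0\}=(1+u)/2$, we have $Q(0)=0$ and $Q(u)=1+u/2$ for $u<0$. So $\psi^*=0$, and the only optimal strategy is $u=0$.

For $t<1/2$, the inequality $\Psi(u,x)\le t$ forces $x\ge0$, an event of probability $1/2$. On the other hand, $\Psi(-1,x)\le1/2$ for all $x$. Thus $\psi^+=1/2$, and the level is exceptional.

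If at least half of $X_1,\ldots,X_N$ are nonnegative, then $\psi_N\le Q_N(0)=0$. Otherwise $Q_N(u)=1+u/2$ throughout $U$, so $u_N=-1$ and $\psi_N=1/2$. With probability 1 both cases occur infinitely often, because a simple symmetric random walk takes both signs infinitely often. Together with (8), this gives
$$
\liminf_{N\to\infty}\psi_N=\psi^*,\qquad \limsup_{N\to\infty}\psi_N=\psi^+ .
$$
Moreover, $-1$ is a nonoptimal limit point of $\{u_N\}$, with $Q(-1)=\psi^+$. So the bounds of Theorem 1 are attained, and both convergence assertions can fail at an exceptional level.

## CONCLUSION

For a compact strategy set and a loss satisfying (A2), identity (7) gives the solvability of the original and sample problems. Combined with the convergence of countably many frequencies, it also places the limit points of the sample optimal values in $[\psi^*,\psi^+]$ almost surely. The convergence theorem of [1, 2] is the case in which this interval is a single point, and that happens at all but countably many reliability levels.
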